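\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\hL}{\hat{L}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\setlength{\parskip}{2mm}
\setlength{\parindent}{0pt}

\title{Optimistic Rates for Subsampling\\ Dense Constraint Satisfaction Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that $n$ random variables of a dense constraint satisfaction problem of fixed arity determine
its optimal cost $L^*$ to within $\widetilde O\big(\log^2 k/n+\sqrt{L^*\log^2 k/n}\big)$, where $k$ is
the alphabet size. The rate is tight up to the hidden factor, and that factor is a constant when $L^*$ is
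of order $\log^2 k/n$. Thus $O(\log^2k/\epsilon)$ samples suffice to test satisfiability or
$k$-colorability, even tolerantly, and the sample complexity of testing bipartiteness is
$\Theta(1/\epsilon)$. For a fixed alphabet we also show that the sample complexity of additive estimation,
and of Max-Cut in particular, is $\Theta(1/\epsilon^2)$, improving on $O(1/\epsilon^4)$. Similar
guarantees hold for graph partition problems.
\end{abstract}

\section{Introduction}

Consider a constraint satisfaction problem (CSP) on a finite set $V$ of variables, specified by a
symmetric cost $c:(V\times[k])^r\to[0,1]$, where $k,r\ge2$. The cost of an assignment $x:V\to[k]$ is
$$L(x)=\E\, c\big((u_1,x(u_1)),\dots,(u_r,x(u_r))\big),$$
with $u_1,\dots,u_r$ drawn independently from a distribution $\mu$, usually the uniform one. We would like
to estimate $L^*=\min_xL(x)$ without reading the instance. To do so we draw $v_1,\dots,v_n$ independently
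from $\mu$, replace $\mu$ by the empirical distribution $\mu_n$, and compute the optimum $\hL^*$ of the
induced problem.

That the necessary sample size does not depend on $|V|$ is one of the founding results of property
testing \cite{GGR}. For fixed $k$ and $r$, the best general guarantee we know of comes from the work of
Alon, Fernandez de la Vega, Kannan and Karpinski \cite{AFKK} and its refinements \cite{RV,MS}. With
constant probability,
\begin{equation}\label{eq:old}
|\hL^*-L^*|=O(n^{-1/4}).
\end{equation}
This guarantee leaves two questions open.

The first concerns the exponent. By \eqref{eq:old}, $O(1/\epsilon^4)$ variables give accuracy $\epsilon$,
whereas the known lower bound is $\Omega(1/\epsilon^2)$. The gap is present already for Max-Cut.

The second concerns nearly satisfiable instances. To tell $L^*=0$ from $L^*\ge\epsilon$, a sample of size
$\widetilde O(kr^3/\epsilon)$ is enough \cite{Sohler,BS24}. The proofs use exact satisfiability, and do
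not tell $L^*\le\epsilon$ from $L^*\ge2\epsilon$. Even in the exact case they are a factor $k$, and some
powers of $\log(1/\epsilon)$, above the lower bound $\Omega(1/\epsilon)$ of \cite{AK}.

In learning theory, Srebro, Sridharan and Tewari \cite{SST} connected a $1/\sqrt n$ rate for general
problems with a $1/n$ rate for problems of zero risk. Their idea was that the derivative of a smooth
non-negative loss is at most of the order of the square root of its value, so that sampling errors shrink
together with the risk. They call the resulting bound an optimistic rate. We show that the optimum of a
CSP, as a function of the distribution on its variables, has a self-bounding property of the same kind. In
Section~\ref{sec:main} we use it to prove
\begin{equation}\label{eq:new}
\E|\hL^*-L^*|=\widetilde O\left(\frac Rn+\sqrt{\frac{RL^*}{n}}\right),\qquad R=r^3\log^2k .
\end{equation}
The hidden factor is polylogarithmic in $r$ and $nL^*/R$ only. We also prove the bound $O(n^{-1/2})$ for
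fixed $k$ and $r$. Together with the examples of Section~\ref{sec:tight}, these results answer both
questions. Section~\ref{sec:multi} treats several objectives at once, and Section~\ref{sec:impl} gives the
consequences for property testing. The main complexity estimate is proved in the appendices.

\section{Subsampling with a Non-Negative Cost}\label{sec:main}

Logarithms are natural, $C$ denotes absolute constants, and $\nu f$ is the mean of $f$ under $\nu$. It is
convenient to allow randomized labels. For a distribution $\pi$ on $V\times[k]$, put
$$Q(\pi)=\int c\,d\pi^{\otimes r},\qquad
h_\pi(v,b)=\int c\big((v,b),\cdot\big)\,d\pi^{\otimes(r-1)},\qquad
\phi_\pi(v)=\min_{b\in[k]}h_\pi(v,b).$$
Thus $\phi_\pi(v)$ is the price of adding $v$ with its best label. From now on, $L^*$ and $\hL^*$ are the
minima of $Q$ over distributions whose marginal on $V$ is $\mu$ and $\mu_n$, respectively. In the usual
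case, $c$ is constant on tuples that repeat a variable. Then $Q$ is affine in the label distribution of
each variable, and both minima are attained by ordinary assignments.

Let $\cM$ be the set of $\pi$ whose marginal lies on the segment from $\mu_n$ to $\mu$. For $\eta\ge0$ let
$$\Delta_\eta=\sup_{\pi\in\cM}\big(\mu\phi_\pi-(1+\eta)\mu_n\phi_\pi\big)_+ .$$
The first step is to move along this segment and bound the derivative of the cost by the cost itself.

\begin{lemma}\label{lem:path}
For every $\pi_0$ with marginal $\mu_n$ there is a $\pi$ with marginal $\mu$ such that
$Q(\pi)\le e^{r\eta}\big(Q(\pi_0)+r\Delta_\eta\big)$.
\end{lemma}
\begin{proof}
Every $\pi\in\cM$ satisfies
\begin{equation}\label{eq:self}
\mu\phi_\pi-\mu_n\phi_\pi\le\eta\,Q(\pi)+\Delta_\eta .
\end{equation}
Indeed, we may assume the left side is positive. Then
$Q(\pi)=\int h_\pi\,d\pi\ge\int\phi_\pi\,d\pi\ge\mu_n\phi_\pi$, and \eqref{eq:self} follows from the
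definition of $\Delta_\eta$.

Fix an integer $T$. For $t=0,\dots,T-1$, let $p_t$ minimize $\int h_{\pi_t}\,dp$ over distributions $p$
with marginal $\mu$, and set $\pi_{t+1}=\pi_t+(p_t-\pi_0)/T$. Then
$\pi_t=(1-t/T)\pi_0+\frac1T\sum_{s<t}p_s$ lies in $\cM$, and $\pi_T$ has marginal $\mu$. We have
$\int h_{\pi_t}\,dp_t=\mu\phi_{\pi_t}$ and $\int h_{\pi_t}\,d\pi_0\ge\mu_n\phi_{\pi_t}$. The gradient of
$Q$ at $\pi$ is $rh_\pi$, and $\|\pi_{t+1}-\pi_t\|_1\le2/T$. So Taylor's formula and \eqref{eq:self} give
$$Q(\pi_{t+1})\le Q(\pi_t)+\frac rT\big(\eta\,Q(\pi_t)+\Delta_\eta\big)+\frac{2r^2}{T^2}.$$
Iterating,
\begin{equation}\label{eq:path}
Q(\pi_T)\le e^{r\eta}\big(Q(\pi_0)+r\Delta_\eta+2r^2/T\big).
\end{equation}
Take a limit point of $\pi_T$ as $T\to\infty$.
\end{proof}

Suppose we knew that $\Delta_\eta\lesssim1/(\eta n)$ for all $\eta\le 1$. Optimizing $\eta$ in
\eqref{eq:self} would bound the derivative along the path by about $\sqrt{Q/n}+1/n$. This is the
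self-bounding inequality of \cite{SST} with smoothness constant $1/n$, and it says that $\sqrt Q$ grows by
only about $1/\sqrt n$ between the sample and the whole instance. The next theorem carries this out.

\begin{theorem}\label{thm:main}
Let $n\ge r$ and $R=r^3\log^2k$. For every instance and every $\alpha\in(0,1]$,
\begin{align}
\E\big(\hL^*-L^*\big)_+&\le\sqrt{\frac{rL^*}{n}}+\frac{r^2}{n},\label{eq:easy}\\
\E\big(L^*-(1+\alpha)\hL^*\big)_+&\le\frac{CR\log^2(2r/\alpha)}{\alpha n}.\label{eq:hard}
\end{align}
Consequently, with $\ell=\log(2r+nL^*/R)$,
\begin{equation}\label{eq:opt}
\E|\hL^*-L^*|\le C\left(\ell\sqrt{\frac{RL^*}{n}}+\ell^2\,\frac Rn\right).
\end{equation}
In addition,
\begin{equation}\label{eq:add}
\E|\hL^*-L^*|\le C\sqrt{\frac{r^3k\log k}{n}} .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:n}
For $\epsilon\in(0,1]$, we have $|\hL^*-L^*|\le\epsilon$ with probability at least $2/3$ whenever
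$$n\ge C\min\left\{\frac R\epsilon\cdot\frac{L^*+\epsilon}{\epsilon}\,
\log^2\frac{2r(L^*+\epsilon)}{\epsilon}\ ,\ \ \frac{r^3k\log k}{\epsilon^2}\right\}.$$
\end{corollary}

The median of $O(\log(1/\delta))$ independent runs has failure probability at most $\delta$.

To prove the theorem we need uniform convergence for the functions $\phi_\pi$. The relevant structure is
the following. Let $\omega$ be a random element of a finite set, and for each of its values let
$\cA_\omega$ be a non-empty set of at most $K$ functions $V\times[k]\to[0,1]$, where $K\ge2$. We call
$$\cH=\big\{\E_\omega a_\omega\ :\ a_\omega\in\mathrm{conv}(\cA_\omega)\text{ for every }\omega\big\}$$
a \emph{$K$-average}. The number of values of $\omega$ is unrestricted. For points $v_1,\dots,v_n$ and
uniform signs $\sigma\in\{\pm1\}^n$, consider the offset Rademacher complexity (cf.~\cite{LRS})
$$\Rad(\gamma)=\E_\sigma\max_{h\in\cH}\sum_{i=1}^n(\sigma_i-\gamma)\min_{b\in[k]}h(v_i,b).$$
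The next lemma plays the part of the local complexity bound of \cite{SST}. Like that bound, it holds for
the worst choice of points.

\begin{lemma}\label{lem:key}
For every $K$-average and all $v_1,\dots,v_n$, we have $\Rad(0)\le2\sqrt{nk\log K}$, and
$$\Rad(\gamma)\le C\log k\,\log K\ \frac{\log^2(2/\gamma)}{\gamma}\qquad\text{for }0<\gamma\le1 .$$
\end{lemma}

\textit{Outline of the proof.} The details are in Appendix~\ref{app:key}. The second bound does not
depend on $n$, and is obtained in three steps.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item We estimate $\phi=\min_bh$ from $m$ draws of $\omega$. The squared error is $O(\phi\log k/m)$, so it
too is bounded by the value.
\item We slice $\phi$ into dyadic levels and observe each level in Gaussian noise. An entropy inequality
shows that all levels share a single information budget of $\log K$.
\item We chain over the signal-to-noise ratio to bound the correlation of $\phi$ with $\sigma$.
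\end{enumerate}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:n}]
Apply an optimal assignment for $\mu$ to the sample. Index tuples with a repetition contribute at most
$r^2/n$ to its cost. The others contribute at most a $U$-statistic whose kernel has values in $[0,1]$ and
mean $L^*$. The variance of a $U$-statistic is at most $r/n$ times that of its kernel \cite{Hoeffding}, and
so at most $rL^*/n$. This gives \eqref{eq:easy}.

Next we bound $\E\Delta_\eta$ for $0\le\eta\le1$. Some care is needed because $\cM$ depends on the sample.
Draw an independent sample $v_1',\dots,v_n'$. Let $\omega$ consist of $r-1$ independent pairs $(i_s,u_s)$,
where $i_s$ is uniform on $[n]$ and $u_s\sim\mu$ is independent of $i_s$. Let $\cA_\omega$ consist of the
zero function and all functions
\begin{equation}\label{eq:options}
c(\,\cdot\,,z_1,\dots,z_{r-1}),\qquad z_s\in\{v_{i_s},v'_{i_s},u_s\}\times[k].
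\end{equation}
This defines a $K$-average $\cH$ with $K=(3k)^{r-1}+1$. Any $\pi\in\cM$ can be written, for some
$t\in[0,1]$ and label distributions $x(v)$, as
$$\pi=\E_{i,u}\big[(1-t)\,\delta_{v_i}\otimes x(v_i)+t\,\delta_u\otimes x(u)\big].$$
Hence $h_\pi\in\cH$, whatever the second sample is. Write $\Phi=\{\min_bh(\cdot,b):h\in\cH\}$. Since
$0\in\Phi$, Jensen's inequality gives
$$n\,\E\Delta_\eta\le\E\sup_{\phi\in\Phi}\sum_i\big(\phi(v_i')-(1+\eta)\phi(v_i)\big).$$
Exchanging $v_i$ with $v_i'$ does not change $\Phi$. Doing so whenever $\sigma_i=-1$ shows that the right
side equals
$$\E\sup_{\phi\in\Phi}\sum_i\Big[\big(1+\tfrac\eta2\big)\sigma_i\big(\phi(v_i')-\phi(v_i)\big)
-\tfrac\eta2\big(\phi(v_i')+\phi(v_i)\big)\Big].$$
Condition on both samples and split the supremum into its $v'$ and $v$ parts. Each is at most
$\frac32\Rad(\eta/3)$, for the respective points. By Lemma~\ref{lem:key},
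\begin{equation}\label{eq:Delta}
\E\Delta_0\le6\sqrt{\frac{k\log K}{n}},\qquad
\E\Delta_\eta\le\frac{C\log k\,\log K\,\log^2(2/\eta)}{\eta n}\quad(0<\eta\le1).
\end{equation}

Here $\log K\le Cr\log k$. Lemma~\ref{lem:path} with $\eta=0$ gives $L^*\le\hL^*+r\Delta_0$, which with
\eqref{eq:easy} proves \eqref{eq:add}. With $\eta=\alpha/(2r)$ we have $e^{r\eta}\le1+\alpha$, so
$L^*\le(1+\alpha)\hL^*+2r\Delta_\eta$. This proves \eqref{eq:hard}.

Finally,
$$(L^*-\hL^*)_+\le\alpha L^*+\big(L^*-(1+\alpha)\hL^*\big)_+ .$$
For \eqref{eq:opt}, take $\alpha=\min\{1,\ell\sqrt{R/(nL^*)}\}$ and note that $\log(2r/\alpha)\le2\ell$.
For the corollary, take $\alpha=\epsilon/(12(L^*+\epsilon))$, or use \eqref{eq:add}, and apply Markov's
inequality.
\end{proof}

\subsection{Related Results}

\paragraph{Additive Estimation}
The bound of \cite{AFKK} is $O(\epsilon^{-4}\log(1/\epsilon))$ variables, and the logarithm was removed in
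\cite{RV,MS}. Rudelson and Vershynin \cite{RV} already apply symmetrization and a comparison inequality to
the cut norm of a random submatrix. Their estimate has a constant factor in front of the norm, so it does
not directly give an additive guarantee. Mathieu and Schudy \cite{MS} analyze a greedy assignment through
a sequence of hybrid solutions. The path in Lemma~\ref{lem:path} is related to theirs, and its steps are of
Frank--Wolfe type \cite{FW}.

\paragraph{Testing}
Alon and Krivelevich \cite{AK} determined the sample complexity of bipartiteness up to a polylogarithmic
factor. For satisfiability with fixed $k$ and $r$, Alon and Shapira \cite{AS} obtained $O(1/\epsilon^2)$ and
Sohler \cite{Sohler} obtained $\widetilde O(1/\epsilon)$. Using containers, Blais and Seth obtained
$\widetilde O(k/\epsilon)$ for $k$-colorability \cite{BS23} and $\widetilde O(kr^3/\epsilon)$ for
satisfiability \cite{BS24}. Ghosh et al.\ \cite{GMRS} distinguish distance $\epsilon$ from distance
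$(2+\Omega(1))\epsilon$ to bipartiteness with $\widetilde O(1/\epsilon^3)$ queries.

\paragraph{Large Alphabets}
Subsampling theorems with sample size polynomial in $\log k$ and $1/\epsilon$ appear in \cite{BHHS} and
are applied to free games in \cite{AIM}. They do not give the optimal power of $\epsilon$. Such bounds are
sometimes stated with a single factor $\log k$. Section~\ref{sec:tight} shows that two factors are
necessary for general constraints.

\paragraph{Chaining and Information}
Step 1 of the outline is Maurey's empirical method, which is also the source of the small covers in
\cite{GGR}. Slicing by magnitude is used for restricted isometries in \cite{HR}, and an entropy argument
saves a further logarithm for that problem in \cite{BIK}. Our budget inequality adapts the converse theorem
for priority encoding \cite{PET}. Bounding correlations by mutual information is due to \cite{RZ,XR}, and
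chaining such bounds to \cite{AAV}.

\section{Tightness of the Rates}\label{sec:tight}

Table~\ref{tab} compares the sample sizes. The lower bounds already hold for $r=2$. Those involving $k$
concern the sampled optimum $\hL^*$, rather than arbitrary query algorithms.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}\hline
Task & Earlier bound & This paper & Lower bound\\\hline
Additive error $\epsilon$, fixed $k$ & $O(1/\epsilon^4)$ & $O(1/\epsilon^2)$ & $\Omega(1/\epsilon^2)$\\\hline
$L^*=0$ or $L^*\ge\epsilon$ & $\widetilde O(k/\epsilon)$ & $O(\log^2k/\epsilon)$ & $\Omega(\log^2k/\epsilon)$\\\hline
$L^*\le\epsilon$ or $L^*\ge1.01\epsilon$ & $O_k(1/\epsilon^4)$ & $O(\log^2k/\epsilon)$ & $\Omega(\log^2k/\epsilon)$\\\hline
\end{tabular}
\caption{Number of sampled variables, for fixed arity.}\label{tab}
\end{table}

{\bf Fixed alphabet, additive error}\\
Take two complete bipartite graphs whose smaller sides have mass $1/4$ and $1/4+C\epsilon$. Their Max-Cut
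values differ by more than $2\epsilon$. Telling them apart from an induced subgraph requires
distinguishing two coins whose biases differ by $C\epsilon$, and so $n=\Omega(1/\epsilon^2)$.

{\bf Large alphabet: the construction}\\
We adapt the annotated protocol for the index problem \cite{CCM}. Let $q=\lfloor\log_2k\rfloor$ and identify
labels with vectors in $\mathbb F_2^q$, surplus labels being duplicates. Fix $p\in(0,1/2]$. There are two
kinds of variables. \emph{Checkers} $w\in\mathbb F_2^q$ are uniform and have total mass $1-p$.
\emph{Equations} $(i,a,\beta)\in[q]\times\mathbb F_2^q\times\mathbb F_2$ have total mass $p$. Their three
components are independent, $i$ and $\beta$ are uniform, and the law of $a$ is chosen below. For rational
$p$ we can make $\mu$ uniform by duplicating variables.

A checker $w$ with label $z$ and an equation $(i,a,\beta)$ with label $y$ pay $1/2$ if $\ip ya\ne\beta$.
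Otherwise they pay $1$ if $\ip yw\ne z_i$, and $0$ if not. Pairs of the same kind pay nothing.

A matrix $M\in\mathbb F_2^{q\times q}$ with rows $M_i$ defines the assignment $z=Mw$, $y=M_i$. Under it,
an equation pays $1/2$ against every checker if $\ip{M_i}a\ne\beta$, and pays nothing otherwise. No
assignment does better on the whole instance. Indeed, of the equations $(i,a,0)$ and $(i,a,1)$, either one
has a violating label, or their labels are distinct linear forms, which disagree on half of the checkers.
In both cases their average payments sum to at least $1/2$. Hence $L^*=p(1-p)/2$.

{\bf Large alphabet, satisfiable sample}\\
Let $a$ be uniform on $\mathbb F_2^q$, and let $t_i$ count the sampled equations with first component $i$.
Their vectors $a$ are linearly dependent with probability at most
$2^{-q}\,\E(2^{t_i}-1)\le2^{-q}(e^{np/q}-1)$. If $n\le q^2/(10p)$, the sum of these probabilities over $i$ is at
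most $q\,2^{-q}(e^{q/10}-1)<1/6$. With probability at least $5/6$, then, some $M$ satisfies every sampled
equation and $\hL^*=0$, although $L^*\ge p/4$. Raising the payment $1/2$ to $1$ gives an example with
Boolean constraints.

{\bf Large alphabet, general $L^*$}\\
Let $a$ be a uniform standard basis vector, so that each equation prescribes one of the $q^2$ entries of
$M$. Let $n_c$ and $n_e$ count the sampled checkers and equations. For each entry $f$, let $D_f$ be the
number of sampled equations asking for $0$ minus the number asking for $1$. Choosing $M$ by majority gives
$$\hL^*\le\frac{n_c}{2n^2}\Big(n_e-\sum_f|D_f|\Big).$$
We have $\E\,n_cn_e\le n^2p(1-p)$ and $\E\,n_c|D_f|=n(1-p)\,\E|D|$, where $D$ is the same difference for
$n-1$ draws. With $\lambda=(n-1)p/q^2$, its moments satisfy $\E D^2=\lambda$ and
$\E D^4\le\lambda+3\lambda^2$. H\"older's inequality gives $\E|D|\ge\frac12\min\{\lambda,\sqrt\lambda\}$.
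Therefore, for $n\ge2$,
$$L^*-\E\hL^*\ge\frac1{16}\min\Big\{p,\ q\sqrt{p/n}\Big\}.$$
For $L^*\ge\log^2k/n$, this matches \eqref{eq:opt} up to a factor $O(\ell)$.

\section{Several Objectives at Once}\label{sec:multi}

Problems such as Max-Bisection constrain several quantities simultaneously. Let $c_1,\dots,c_d$ be costs on
the same variables, and let $Q_1,\dots,Q_d$ be the corresponding functionals. The set of attainable cost
vectors need not be convex, so applying Theorem~\ref{thm:main} to each linear combination is not enough.
We choose the combination by a fixed point argument.

\begin{theorem}\label{thm:multi}
Let $\Lambda=\log d+r\log k$ and $\alpha\in[0,1]$. There is a random variable $\Gamma_\alpha\ge0$ such that
for every $\pi_0$ with marginal $\mu_n$, some $\pi$ with marginal $\mu$ satisfies
$$Q_l(\pi)\le(1+\alpha)Q_l(\pi_0)+\Gamma_\alpha\qquad\text{for all }l\in[d],$$
and
$$\E\Gamma_0\le Cr\sqrt{\frac{k\Lambda}{n}},\qquad
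\E\Gamma_\alpha\le\frac{Cr^2\Lambda\log k\,\log^2(2r/\alpha)}{\alpha n}\quad(\alpha>0).$$
For $\alpha=0$ the same holds with $\mu$ and $\mu_n$ exchanged.
\end{theorem}
\begin{proof}
For a probability vector $\theta$, let $c_\theta=\sum_l\theta_lc_l$. Include a supremum over $\theta$ in
the definition of $\Delta_\eta$. If we allow any of the $d$ costs in \eqref{eq:options}, the proof of
\eqref{eq:Delta} applies with $K=d(3k)^{r-1}+1$.

Put $\eta=\alpha/(2r)$ and fix $T$. We seek $(\theta,p_0,\dots,p_{T-1})$ such that, with $\pi_t$ as in
Lemma~\ref{lem:path}, each $p_t$ is a minimizing choice for the cost $c_\theta$, and $\theta$ maximizes
$$\sum_l\theta_l\big[Q_l(\pi_T)-e^{r\eta}Q_l(\pi_0)\big].$$
Each component optimizes, over a compact convex set, a linear function whose coefficients depend
continuously on the other components. Kakutani's theorem gives such a tuple. By \eqref{eq:path} applied to
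$c_\theta$, the displayed sum is at most $e^{r\eta}(r\Delta_\eta+2r^2/T)$. Since $\theta$ is a maximizer,
so is every bracket. Let $T\to\infty$ and take $\Gamma_\alpha=2r\Delta_\eta$. When $\eta=0$, both the path
argument and the symmetrization remain valid with $\mu$ and $\mu_n$ exchanged.
\end{proof}

\section{Implications}\label{sec:impl}

\subsection{Satisfiability and Colorability}

Consider the test that accepts when $\hL^*=0$. It always accepts a satisfiable instance. If
$L^*\ge\epsilon$, then \eqref{eq:hard} with $\alpha=1$ gives
$$\Pr(\hL^*=0)\le\frac{Cr^3\log^2(2r)\log^2k}{\epsilon n}.$$
For fixed $r$, the sample complexity of this test is therefore $\Theta(\log^2k/\epsilon)$.

Now let $c$ indicate a monochromatic edge. If an $N$-vertex graph cannot be made $k$-colorable by deleting
$\epsilon N^2$ edges, then $O(\log^2k/\epsilon)$ random vertices induce a graph that is not $k$-colorable,
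with probability at least $2/3$. This improves the dependence on $k$ in \cite{BS23} from linear to
polylogarithmic. For every fixed $k$, bipartiteness included, it matches the lower bound
$\Omega(1/\epsilon)$ of \cite{AK}.

\subsection{Tolerant Testing}

To distinguish $L^*\le\epsilon$ from $L^*\ge(1+\alpha)\epsilon$, where $0<\alpha\le1$, accept when
$\hL^*\le(1+\alpha/2)\epsilon$. An error in the first case forces $\hL^*-L^*\ge\alpha\epsilon/2$. An error
in the second forces $L^*-(1+\alpha/6)\hL^*\ge\alpha\epsilon/4$. By \eqref{eq:easy}, \eqref{eq:hard} and
Markov's inequality,
$$n=O\left(\frac{R\log^2(2r/\alpha)}{\alpha^2\epsilon}\right)$$
variables suffice. For bipartiteness and any fixed ratio $1+\alpha>1$, this is $O(1/\epsilon)$ vertices and
$O(1/\epsilon^2)$ queries. The test of \cite{GMRS} uses $\widetilde O(1/\epsilon^3)$ queries and needs a
ratio above $2$.

\subsection{Cuts and Partitions}

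Maximization problems are covered by replacing $c$ with $1-c$. By \eqref{eq:add}, the Max-Cut of an
$N$-vertex graph is determined to within $\epsilon N^2$ by $O(1/\epsilon^2)$ random vertices.

The cut norm of a symmetric matrix $W\in[-1,1]^{N\times N}$ with zero diagonal is
$\max_{S,T}N^{-2}|\sum_{S\times T}W_{uv}|$. For each sign, this is a CSP with four labels recording
membership in $S$ and $T$. So the cut norm of a random $n\times n$ principal submatrix differs from that
of $W$ by $O(n^{-1/2})$ in expectation. The sampling lemma of graph limit theory \cite{AFKK,BCLSV} gives
$O(n^{-1/4})$.

Finally, the \emph{profile} of a fractional $k$-partition of a graph lists the $k$ masses of its parts and
the $k^2$ edge masses between them. Each signed sum of these numbers is the functional of a cost with
values in $[-2,2]$. Rescale these costs and apply Theorem~\ref{thm:multi} with $d=2^{k+k^2}$ and
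$\alpha=0$. The sets of profiles of the graph and of the sample are then at expected Hausdorff distance
$O(k^{3/2}/\sqrt n)$ in $\ell_1$. Thus $O(k^3/\epsilon^2)$ vertices determine all profiles to accuracy
$\epsilon$. Profiles are the quantities constrained in the partition problems of \cite{GGR}, for which
testers polynomial in $k/\epsilon$ were given in \cite{SS}. The Max-Cut example shows that our power of
$\epsilon$ is optimal.

\section{Discussion}

For fixed arity, our bounds are tight up to constants in two regimes: constant relative error with any
alphabet, and additive error with a fixed alphabet. In between, a factor $\ell$ separates \eqref{eq:opt}
from the lower bound, and we do not know whether it is needed. We have not optimized the dependence on
$r$. The example requiring $\log^2k$ is not a coloring problem, so a smaller dependence on $k$ remains
possible for colorability.

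All our guarantees count sampled variables. Reading the induced instance takes $O(n^r)$ queries, and
algorithms that choose their queries adaptively may need fewer.

\appendix

\section{Relating Correlation, Estimation Error and Information}

Throughout, $\sigma$ is uniform on $\{\pm1\}^n$ and $\|\cdot\|$ is the Euclidean norm.

\subsection{Bounding Correlation by Information}

\begin{lemma}\label{lem:corr}
Every bounded random vector $W\in\mathbb R^n$ satisfies
$\E\ip\sigma W\le\sqrt{2I(\sigma;W)\,\E\|W\|^2}$.
\end{lemma}
\begin{proof}
For fixed $w$ and $\lambda>0$ we have $\E\exp(\lambda\ip\sigma w-\lambda^2\|w\|^2/2)\le1$. The
Donsker--Varadhan inequality gives $\lambda\,\E\ip\sigma W-\lambda^2\,\E\|W\|^2/2\le I(\sigma;W)$. Optimize
over $\lambda$.
\end{proof}

\subsection{Bounding Estimation Error by Information}

\begin{lemma}\label{lem:mmse}
Let $g\in\mathbb R^n$ be a function of $\sigma$, and let $Z=\sqrt s\,g+G$, where $s>0$ and $G$ is an
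independent standard Gaussian vector. Then $\E\|g-\E[g\mid Z]\|^2\le2I(\sigma;Z)/s$.
\end{lemma}
\begin{proof}
Call the left side $\mathrm{mmse}(s)$. It is non-increasing in $s$, and the I-MMSE identity \cite{GSV}
states that $I(g;Z)=\frac12\int_0^s\mathrm{mmse}(t)\,dt$. Also $I(g;Z)=I(\sigma;Z)$.
\end{proof}

\subsection{An Information Budget}

Let $(\omega_t,\xi_t)_{t\ge1}$ be finitely valued and i.i.d.\ given $\sigma$. Assume that the law of
$\omega_t$ does not depend on $\sigma$, and that $\xi_t\in\cA_{\omega_t}$, where $|\cA_\omega|\le K$. Write
$Y_m=(\omega_t,\xi_t)_{t\le m}$.

\begin{lemma}\label{lem:budget}
Suppose $(Z_1,\dots,Z_J)$ is independent of this sequence given $\sigma$. For all integers
$1\le m_1\le\dots\le m_J$,
$$\sum_{j=1}^J\frac{I(Z_j;Y_{m_j}\mid Z_{<j})}{m_j}\le\log K .$$
\end{lemma}
\begin{proof}
The entropy $H(\xi_t\mid\omega_t,Y_{t-1},Z_{\le j})$ lies in $[0,\log K]$. It is non-increasing in $t$,
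because the pairs are exchangeable given $Z_{\le j}$ and conditioning reduces entropy. So its average
$H_j(m)$ over $t\le m$ is non-increasing in $m$. Since $\omega_t$ is independent of
$(Y_{t-1},Z_{\le j})$, the chain rule gives, with $m_{J+1}=m_J$,
$$\frac{I(Z_j;Y_{m_j}\mid Z_{<j})}{m_j}=H_{j-1}(m_j)-H_j(m_j)\le H_{j-1}(m_j)-H_j(m_{j+1}).$$
The sum telescopes.
\end{proof}

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

We begin with the self-bounding estimate for a sampled minimum. Put $\kappa=3+2\log k$.

\begin{lemma}\label{lem:min}
Let $\bar h$ be the average of $m$ i.i.d.\ vectors in $[0,1]^k$ with mean $h$. Let $\phi=\min_bh_b$ and
$\phi^{(m)}=\min_b\bar h_b$. Then $\E(\phi^{(m)}-\phi)^2\le\kappa\phi/m$.
\end{lemma}
\begin{proof}
Let $b^*$ minimize $h_b$. Since $\phi^{(m)}\le\bar h_{b^*}$, we have
$\E(\phi^{(m)}-\phi)_+^2\le\mathrm{Var}(\bar h_{b^*})\le\phi/m$. For the other side we may assume
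$\phi>0$. For $0<\delta\le1$, the multiplicative Chernoff bound gives
$$\Pr\big(\phi^{(m)}\le(1-\delta)\phi\big)\le\sum_b\Pr\big(\bar h_b\le(1-\delta)h_b\big)
\le ke^{-\delta^2m\phi/2}.$$
So $X=m(\phi-\phi^{(m)})_+^2/(2\phi)$ satisfies $\Pr(X\ge x)\le ke^{-x}$, whence $\E X\le1+\log k$.
\end{proof}

Let $\psi(u)=\min\{1,(u-1)_+\}$. The number $2^{-j}\psi(2^j\phi)$ is the length of
$[0,\phi]\cap[2^{-j},2^{1-j}]$, so these numbers sum to $\phi$ over $j\ge1$. The errors in estimating the
slices can be summed without paying for the number of levels.

\begin{lemma}\label{lem:slice}
In the setting of Lemma~\ref{lem:min}, for every integer $D\ge2$ and $m_j=D2^j$,
$$\sum_{j\ge1}2^{-j}\,\E\big(\psi(2^j\phi^{(m_j)})-\psi(2^j\phi)\big)^2\le\frac{66\,\kappa\phi}{D}.$$
\end{lemma}
\begin{proof}
Write $u_j=2^j\phi$ and $\hat u_j=2^j\phi^{(m_j)}$, and let $E_j$ be the $j$th expectation. By
Lemma~\ref{lem:min}, $\E(\hat u_j-u_j)^2\le\kappa u_j/D$.

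{\bf Case I:} $u_j>4$. An error requires $\hat u_j<2<u_j/2$. By Chebyshev's inequality,
$E_j\le4\kappa/(Du_j)\le\kappa/D$.

{\bf Case II:} $1/8\le u_j\le4$. Since $\psi$ is $1$-Lipschitz, $E_j\le4\kappa/D$.

{\bf Case III:} $u_j<1/8$. An error requires $m_j\bar h_{b^*}>D$. This sum has mean $Du_j$, so the Chernoff
bound gives $E_j\le(eu_j)^D\le e^2u_j^2\,2^{2-D}\le15u_j^2/D$.

The weights $2^{-j}$ in the first two cases sum to at most $16\phi$, so these cases contribute at most
$64\kappa\phi/D$. In the third, $\sum2^{-j}u_j^2=\phi\sum u_j\le\phi/4$, which contributes at most
$2\kappa\phi/D$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:key}]
We first treat $\gamma=0$. Maurer's inequality \cite{Maurer} states that for $1$-Lipschitz
$F:\mathbb R^k\to\mathbb R$ and independent signs $\sigma_{ib}$,
$$\E\sup_h\sum_i\sigma_iF(h(v_i,\cdot))\le\sqrt2\,\E\sup_h\sum_{i,b}\sigma_{ib}h(v_i,b).$$
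Take $F=\min$. For a $K$-average, the supremum on the right is
$\E_\omega\max_{a\in\cA_\omega}\sum_{i,b}\sigma_{ib}a(v_i,b)$. Its expectation is at most
$\sqrt{2nk\log K}$, by the bound for the maximum of $K$ sub-Gaussian variables.

Now let $\gamma>0$. Let $h=h_\sigma$ attain the maximum defining $\Rad(\gamma)$, and put
$$\phi_i=\min_bh(v_i,b),\qquad B=\E\sum_i\phi_i,\qquad A=\kappa\log K .$$
We shall prove
\begin{equation}\label{eq:local}
\E\ip\sigma\phi\le C\sqrt{AB}\,\log(2+B/A).
\end{equation}
The left side is at most $B$, so we may assume $B>A$.

Since $\cH$ is a $K$-average, we can draw pairs $(\omega_t,\xi_t)$ as in Lemma~\ref{lem:budget} with
$\E[\xi_t\mid\sigma]=h_\sigma$. Let $\phi_i^{(m)}=\min_b\frac1m\sum_{t\le m}\xi_t(v_i,b)$, which is a
function of $Y_m$. Fix $J$, and for $1\le j\le J$ let $g_j=(\psi(2^j\phi_i))_{i\le n}$. Then
$0\le\phi_i-\sum_j2^{-j}g_{j,i}\le2^{-J}$, and
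\begin{equation}\label{eq:sizes}
\sum_j2^{-j}\,\E\|g_j\|^2\le B,\qquad\sum_j2^{-j}\,\E|\mathrm{supp}\,g_j|\le2B .
\end{equation}

\paragraph{Bounding the information in the slices}
For $s\ge A/B$ let $Z_j=\sqrt s\,g_j+G_j$, with independent standard Gaussian vectors $G_j$, and let
$I_j(s)=I(\sigma;Z_j)$. We claim that
\begin{equation}\label{eq:info}
\sum_j2^{-j}I_j(s)\le70\sqrt{sAB}.
\end{equation}
Put $\rho=\sqrt{s\kappa B/\log K}\ge\kappa$, $D=\lceil\rho\rceil$ and $m_j=D2^j$. Let
$\hat g_j=(\psi(2^j\phi_i^{(m_j)}))_{i\le n}$. By the chain rule,
\begin{align*}
I(Z_j;\sigma\mid Z_{<j})&\le I(Z_j;Y_{m_j}\mid Z_{<j})+I(Z_j;\sigma\mid Y_{m_j},Z_{<j})\\
&\le I(Z_j;Y_{m_j}\mid Z_{<j})+\frac s2\,\E\|g_j-\hat g_j\|^2 .
\end{align*}
For the second line, note that given $(\sigma,Y_{m_j},Z_{<j})$ the law of $Z_j$ is
$\mathcal N(\sqrt s\,g_j,\mathrm{Id})$. The conditional information is at most its expected divergence from
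any law determined by $(Y_{m_j},Z_{<j})$, and we chose $\mathcal N(\sqrt s\,\hat g_j,\mathrm{Id})$.

Multiply by $2^{-j}=D/m_j$ and sum. Lemma~\ref{lem:budget} bounds the first terms. Lemma~\ref{lem:slice},
applied for each $i$ conditionally on $\sigma$, bounds the second. We obtain
$$\sum_j2^{-j}I(Z_j;\sigma\mid Z_{<j})\le D\log K+\frac{33s\kappa B}{D}\le35\sqrt{sAB}.$$
Finally, $I_j(s)\le I(\sigma;Z_{\le j})=\sum_{j'\le j}I(Z_{j'};\sigma\mid Z_{<j'})$. Summing the geometric
weights costs a factor $2$ and proves \eqref{eq:info}.

\paragraph{Chaining over the signal-to-noise ratio}
Let $T=\lceil\log_2(B/A)\rceil$ and $s_t=4^tA/B$ for $0\le t\le T$, so that $s_T\ge B/A$. Observe $g_j$ at
each ratio $s_t$ with fresh noise, and let $\bar g_j^{\,t}$ be its conditional mean given that one
observation. Decompose
$$g_j=\bar g_j^{\,0}+\sum_{t=1}^T\big(\bar g_j^{\,t}-\bar g_j^{\,t-1}\big)+\big(g_j-\bar g_j^{\,T}\big).$$

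For the first term, Lemma~\ref{lem:corr}, the Cauchy--Schwarz inequality, \eqref{eq:sizes} and
\eqref{eq:info} give
$$\sum_j2^{-j}\,\E\ip\sigma{\bar g_j^{\,0}}\le\sum_j2^{-j}\sqrt{2I_j(s_0)\,\E\|g_j\|^2}\le\sqrt{140AB}.$$

For a middle term $W=\bar g_j^{\,t}-\bar g_j^{\,t-1}$, put $S=I_j(s_{t-1})+I_j(s_t)$. The two observations
are independent given $\sigma$, so $I(\sigma;W)\le S$. Lemma~\ref{lem:mmse} gives
$\E\|W\|^2\le4S/s_{t-1}$. By Lemma~\ref{lem:corr}, $\E\ip\sigma W\le S\sqrt{8/s_{t-1}}$. Hence, by
\eqref{eq:info},
$$\sum_j2^{-j}\,\E\ip\sigma{\bar g_j^{\,t}-\bar g_j^{\,t-1}}\le210\sqrt{8AB}.$$

The last term $W=g_j-\bar g_j^{\,T}$ has mean zero. Since $\bar g_j^{\,T}\ge0$, it can be positive only on
the support of $g_j$. Thus
$$\E\ip\sigma W\le\E\sum_i|W_i|=2\,\E\sum_i(W_i)_+\le2\sqrt{\E|\mathrm{supp}\,g_j|\cdot\E\|W\|^2}.$$
By Lemma~\ref{lem:mmse}, \eqref{eq:sizes} and \eqref{eq:info}, the weighted sum of these bounds over $j$ is
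at most
$$2\sqrt{2B\cdot140\sqrt{AB/s_T}}\le2\sqrt{280AB}.$$
Adding the $T+2$ contributions and letting $J\to\infty$ proves \eqref{eq:local}.

\paragraph{Subtracting the offset}
With $w=\sqrt{B/A}$, inequality \eqref{eq:local} gives
$$\Rad(\gamma)=\E\ip\sigma\phi-\gamma B\le A\big(C_1w\log(2+w)-\gamma w^2\big)$$
for an absolute constant $C_1\ge1$. Since $\log(2+w)\le2\sqrt w$ for $w\ge1$, the right side is negative
when $w>(2C_1/\gamma)^2$. For all other $w$ we have $\log(2+w)\le C\log(2/\gamma)$. Maximizing the
resulting quadratic in $w$ gives $\Rad(\gamma)\le CA\log^2(2/\gamma)/\gamma$. Since
$A\le C\log k\,\log K$, the lemma follows.
\end{proof}

\end{document}
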